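# A Short Analysis of the Online Reduction from PAC Learning to Mistake-Bounded Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that makes at most $M$ mistakes can be turned into a PAC learner by running it until one hypothesis is correct $\frac1\varepsilon\log\frac M\delta$ times in a row [KLPV87]. Gretta and Price [GP23] determined the sample complexity of this reduction, which is the optimal $O(M/\varepsilon)$ whenever $\delta>M^{-O(1)}$.

We give a simpler proof of their theorem, for all parameters and with an explicit constant. The idea is to abort the run with a small probability at every mistake. The modified run tends to stop whatever hypothesis it holds, so a single induction bounds its length. The proof uses no concentration inequality.

## 1 Introduction

In the mistake-bound model [Lit87], a learner predicts the labels of examples one at a time and errs at most $M$ times on any sequence. In the PAC model [Val84], a learner receives random labeled examples and must, with probability $1-\delta$, find a hypothesis with error at most $\varepsilon$.

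The most direct way to pass from the first model to the second is the LongSurvivor reduction [KLPV87; Ang88], shown in Algorithm 1. It returns the first hypothesis to classify

$$k:=\left\lceil \frac1\varepsilon\log\frac M\delta\right\rceil$$

consecutive samples correctly. There are at most $M+1$ hypotheses, so it uses at most $(M+1)k$ samples. Gretta and Price [GP23] showed that, with probability $1-\delta$, this estimate can be improved by a factor of order $\log(M/\log\frac1\delta)$.

**Algorithm 1** LongSurvivor

```
h ← initial hypothesis of A;  streak ← 0
while streak < k do
    draw a fresh labeled sample (x, h*(x))
    if h(x) = h*(x) then  streak ← streak + 1
    else                  h ← A(h, x);  streak ← 0
return h
```

**Our Results.** We give a short, self-contained proof of the Gretta–Price bound. Write

$$L:=\max\left(1,\log\tfrac1\delta\right),\qquad r:=M/L.$$

**Theorem 1.1** ([GP23], with an explicit constant). *Let $\mathcal A$ be an $M$-mistake-bounded learner. With probability at least $1-2\delta$,* LongSurvivor *returns a hypothesis of error at most $\varepsilon$ after drawing at most*

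$$\frac{10Mk}{\max(1,\log r)}=O\left(\frac1\varepsilon M\frac{\log\frac M\delta}{\log(M/\log\frac1\delta)}\right)$$

*samples.*

As in [GP23], a logarithm inside asymptotic notation is replaced by $1$ when it is smaller than $1$.

For completeness, we also give a brief proof of their matching lower bound. It plays no part in the proof of Theorem 1.1.

**Theorem 1.2** ([GP23]). *For all $M$, $\varepsilon$ and $\delta<1/2$, there are a learning problem and an $M$-mistake-bounded learner on which* LongSurvivor *draws $\Omega(Mk/\max(1,\log r))$ samples with probability greater than $\delta$.*

### 1.1 Related Work

The closest work is [GP23], which contains the only earlier proof of Theorem 1.1 that we know. That proof continues the run past its stopping rule and conditions on the whole sequence of errors, so that the lifetimes of the hypotheses become independent geometric variables. It truncates their sum at a quantile of the stopping index and applies a Chernoff bound. It then estimates the mean by counting the low-error hypotheses before that quantile, and balances the resulting terms.

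We keep one observation from [GP23]: a hypothesis with error above roughly $(\log r)/k$ errs quickly, while one below that threshold has some chance of being returned. Random aborts turn both outcomes into the same event, the end of the run. This removes the need for the conditioning, the quantile, the Chernoff bound and the count. The accuracy guarantee (Lemma 4.2) is the classical one [KLPV87; Ang88].

Our two tools are old. Reading a weight $(1-\theta)^m$ as the probability that none of $m$ events triggers a catastrophe is van Dantzig's method of collective marks [vD49]. Our induction is a variant, with two step lengths, of the standard proof that a process has an exponential tail if it always has a fixed chance of stopping soon [Wil91, §10.11].

Other reductions [Lit89; BHMZ20; HK21] use $O(\frac1\varepsilon(M+\log\frac1\delta))$ samples for every $\delta$, at the price of storing many hypotheses or many samples.

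## 2 Notation

Logarithms are natural. We take $M\ge1$, $0<\varepsilon\le1$ and $0<\delta<1/2$; for larger $\delta$, Theorem 1.1 is vacuous.

Samples come from an infinite i.i.d. stream with distribution $\mathcal D$, labeled by the target $h^*$. The error of $h$ is $\mathrm{err}_{\mathcal D}h:=\Pr_{x\sim\mathcal D}[h(x)\ne h^*(x)]$. We write $N$ for the number of samples LongSurvivor draws.

The learner $\mathcal A$ errs at most $M$ times on every sequence labeled by $h^*$. If it is randomized, we fix its coins. Algorithm 1 passes it only the samples on which it errs, so every run contains at most $M$ mistakes, and a hypothesis reached after $M$ mistakes has error zero.

We use the inequalities

$$1-x\le e^{-x}\quad(x\in\mathbb R),\qquad\qquad 1-x\ge e^{-2x}\quad(0\le x\le\tfrac12).$$

## 3 Proof overview

**Standard analysis.** The bound $(M+1)k$ charges $k$ samples to every hypothesis. This is wasteful, because a hypothesis that is likely to last nearly $k$ samples is also likely to be returned.

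**Bounding the number of samples.** Suppose $M\gg L$, and let each mistake abort the run with probability $\theta=L/M$. A run escapes all aborts with probability at least $(1-\theta)^M\approx e^{-L}$. We can afford to lose this factor in a tail bound of order $\delta$.

A hypothesis with error $q$ can now end the run in two ways. It causes an abort at rate $\theta q$ per sample, and it is returned within $k$ samples with probability at least about $e^{-qk}$. Whatever $q$ is, the larger of $\theta q$ and $e^{-qk}/k$ is at least of order $\theta\log(1/\theta)/k$. At this rate of stopping, the chance of still running falls to $e^{-3L}$ after

$$O\left(\frac{Lk}{\theta\log(1/\theta)}\right)=O\left(\frac{Mk}{\log r}\right)$$

samples. The next section makes this precise.

## 4 Analysis

We begin with the tail bound.

**Lemma 4.1.** *Let $p,\theta\in(0,1)$ satisfy $\theta pk\le(1-p)^k$. Then for every integer $n\ge0$,*

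$$\Pr[N>n]\le(1-\theta)^{-M}e^{-\theta p(n-k)}.$$

*Proof.* Modify the algorithm so that after each mistake it aborts with probability $\theta$, using an independent coin. Let $f(n)$ be the supremum, over all histories of samples and coins so far, of the probability that the modified run draws more than $n$ further samples.

On any fixed stream there are at most $M$ mistakes, so with probability at least $(1-\theta)^M$ the modified run coincides with the original one. Hence

$$(1-\theta)^M\Pr[N>n]\le f(n).$$

It remains to show that $f(n)\le e^{-\theta p(n-k)}$, which we do by induction on $n$. For $n\le k$ the right side is at least $1$. For $n>k$, fix a history at which the run has not stopped, and let $h$ be the current hypothesis.

- If $\mathrm{err}_{\mathcal D}h\ge p$, the next sample causes an abort with probability at least $\theta p$.
- If $\mathrm{err}_{\mathcal D}h<p$, then $h$ is correct on all of the next $k$ samples with probability at least $(1-p)^k\ge\theta pk$. In that event it is returned within those $k$ samples.

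So for either $j=1$ or $j=k$, the run stops within $j$ samples with probability at least $\theta pj$. The probability that it draws more than $n$ further samples is therefore at most

$$(1-\theta pj)\,f(n-j)\le e^{-\theta pj}\,e^{-\theta p(n-j-k)}=e^{-\theta p(n-k)}.\qquad\square$$

Accuracy follows from the usual union bound.

**Lemma 4.2.** *The probability that* LongSurvivor *returns a hypothesis of error greater than $\varepsilon$ is at most $\delta$.*

*Proof.* Only the first $M$ hypotheses can have positive error. Given the history at the moment it is adopted, a hypothesis of error greater than $\varepsilon$ passes its $k$ tests with probability at most $(1-\varepsilon)^k\le\delta/M$. Sum over these $M$ hypotheses. $\square$

*Proof of Theorem 1.1.* By Lemma 4.2, it suffices to show that $N$ exceeds the stated bound with probability at most $\delta$. If $r\le e$, this follows from $N\le(M+1)k$. Otherwise, set

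$$\theta=\frac1r,\qquad p=\frac{\log r}{3k},\qquad n=k+\left\lceil\frac{3M}{p}\right\rceil.$$

Then $\theta<1/2$, and $p\le1/3$ because $\log r\le\log M\le k$. Since $\theta=e^{-3pk}$ and $pk\le e^{pk}$, we have $\theta pk\le e^{-2pk}\le(1-p)^k$. So Lemma 4.1 applies, and

$$\Pr[N>n]\le e^{2\theta M}e^{-3\theta M}=e^{-L}\le\delta.$$

Finally, $n\le2k+9Mk/\log r\le10Mk/\log r$, because $\log r\le\log M\le M/2$. $\square$

## 5 Lower bound

Following [GP23], we give the first $M$ hypotheses a common error $p$. A union bound then covers all values of $M$ at once.

*Proof of Theorem 1.2.* Let

$$\ell=\log\left(2+\frac{4M}{\log(1/\delta)}\right)=O(\max(1,\log r)),\qquad p=1-e^{-\ell/k}\le\frac\ell k.$$

Let $x\in\{0,1\}^M$ have independent Bernoulli$(p)$ coordinates. The concept class consists of $h_i(x)=x_i$ for $i\le M$, together with the target $h_{M+1}=0$. The learner tries these in order, so it is $M$-mistake-bounded.

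Each of $h_1,\dots,h_M$, once reached, is returned with probability $(1-p)^k=e^{-\ell}\le1/2$. The run therefore makes $M$ mistakes with probability $\gamma=(1-e^{-\ell})^M$, where

$$\gamma\ge2^{-M}\qquad\text{and}\qquad\gamma\ge\exp(-2Me^{-\ell})\ge\sqrt\delta.$$

Given the past, each sample is a mistake with probability at most $p$. So the probability of $M$ mistakes within the first $n=\lfloor M/(8ep)\rfloor$ samples is at most

$$\binom nMp^M\le\left(\frac{enp}M\right)^M\le8^{-M}\le\frac\gamma4.$$

Thus $N>M/(8ep)\ge Mk/(8e\ell)$ with probability at least $\frac34\gamma\ge\frac34\sqrt\delta>\delta$. $\square$

## 6 Conclusion

Once mistakes are allowed to abort the run, the tight sample bound for LongSurvivor follows from one induction. The argument uses only two facts about the learner: its hypothesis changes only after a mistake, and there are at most $M$ mistakes. In particular, it remains valid when each new hypothesis depends on the entire past, including the correctly classified samples.

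## References

[Val84] L. G. Valiant. "A Theory of the Learnable". In: *Commun. ACM* 27.11 (1984), pp. 1134–1142.

[KLPV87] M. Kearns, M. Li, L. Pitt, and L. G. Valiant. "Recent Results on Boolean Concept Learning". In: *Fourth International Workshop on Machine Learning*. 1987, pp. 337–352.

[Lit87] N. Littlestone. "Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm". In: *FOCS*. 1987, pp. 68–77.

[Ang88] D. Angluin. "Queries and Concept Learning". In: *Mach. Learn.* 2.4 (1988), pp. 319–342.

[Lit89] N. Littlestone. "From On-Line to Batch Learning". In: *COLT*. 1989, pp. 269–284.

[BHMZ20] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. "Proper Learning, Helly Number, and an Optimal SVM Bound". In: *COLT*. 2020, pp. 582–609.

[HK21] S. Hanneke and A. Kontorovich. "Stable Sample Compression Schemes: New Applications and an Optimal SVM Margin Bound". In: *ALT*. 2021, pp. 697–721.

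[GP23] L. Gretta and E. Price. "An Improved Online Reduction from PAC Learning to Mistake-Bounded Learning". In: *Symposium on Simplicity in Algorithms (SOSA)*. 2023.

[vD49] D. van Dantzig. "Sur la méthode des fonctions génératrices". In: *Le calcul des probabilités et ses applications*. Colloques internationaux du CNRS 13. Paris, 1949, pp. 29–45.

[Wil91] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.
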